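\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of the Error Bounds for\\ Tessellated Wasserstein Auto-Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tessellated Wasserstein auto-encoder (TWAE) cuts a $d$-dimensional latent space into $m$ regions and estimates a transport cost from $n$ points in each. Gai and Zhang bound the resulting measurement error by a clustering energy, show that only a centroidal Voronoi tessellation can minimize the bound, and state that the error then decays as $\mathcal{O}(m^{-1/2})$. We give a half-page proof, from one variance identity and one comparison inequality, of the bound, the optimality condition and the rate $\mathcal{O}(m^{-2/d})$. This recovers the stated rate for $d=4$ and improves it for $d\le3$. For $d\ge5$ the stated rate is false: an explicit example shows that the exponent $2/d$ is sharp in every dimension. We also give a complete proof of their $\mathcal{O}(n^{-1/2})$ sampling theorem under its original hypothesis.
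\end{abstract}

\section{Introduction}

A generative auto-encoder must bring the distribution of its encoded data close to a prior. Non-adversarial models measure the gap by an explicit formula, such as a kernel discrepancy \citep{tolstikhin} or the sliced-Wasserstein (SW) distance \citep{kolouri}. Regarded as an estimate of the Wasserstein distance, such a formula has two errors. The measurement error comes from the formula itself, and the sampling error comes from evaluating it on a finite batch.

\citet{gai} introduced TWAE to reduce these errors by working on one region of a tessellation at a time. Their main result, Theorems 7 and 8 of the arXiv version, makes three assertions about the measurement error. Its expectation is at most a constant times the clustering energy. A tessellation minimizing this bound is a centroidal Voronoi tessellation (CVT). For such a minimizer with $m$ regions, the expected error is at most $C_4/\sqrt m$.

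Their proof treats the assertions separately. For the last one, it builds two auxiliary discrete distributions, identifies the optimal transport between them, resamples one of them, and invokes a limit theorem of \citet{sommerfeld}. That theorem concerns a fixed distribution with finite support. Here it is applied to a distribution with $mn$ atoms, so it does not give a constant independent of $m$.

In this paper, we replace the argument by two observations. First, a sample variance is a sum of squared pairwise distances, and a Lipschitz map can be applied term by term. Second, the energy of an optimal tessellation is at most the cost of rounding to any set of $m$ points. Rounding to the centroids gives the CVT condition, and rounding to a grid gives the rate. No auxiliary transport problem, resampling or limit theorem is needed. We obtain the first two assertions in full, with the original constant, and the third for $d\le4$. We do not obtain the third for $d\ge5$, because it is false there. The correct rate in every dimension is $m^{-2/d}$.

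Section 2 reviews the background and the origin of the ideas we use. Section 3 fixes the model. Section 4 proves the main theorem and its sharpness, and then, independently, the sampling theorem of Gai and Zhang. Section 5 discusses the consequences.

\section{Related Work}

We recall optimal transport in Sec 2.1, limit laws in Sec 2.2 and the CVT in Sec 2.3. The main theorem uses only the definitions and the elementary identity (\ref{eq:axis}).

\subsection{Optimal transport}

For distributions $\mu,\nu$ on $\R^d$, let $W_2^2(\mu,\nu)$ be the infimum of $\E\|X-Y\|^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$, where $\|\cdot\|$ is the Euclidean norm. Let $\mu_w$ be the law of $w^TX$ for $w\in S^{d-1}$. The SW distance is defined by $SW_2^2(\mu,\nu)=\int_{S^{d-1}}W_2^2(\mu_w,\nu_w)\,dw$. On the line, $W_2$ is the $L^2(0,1)$ distance between quantile functions \citep[see][]{bobkov}. Writing $q^\mu(w,\cdot)$ for the quantile function of $\mu_w$, we therefore have
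\begin{equation}\label{eq:sw}
SW_2(\mu,\nu)=\|q^\mu-q^\nu\|_H,\qquad H=L^2\big(S^{d-1}\times(0,1)\big).
\end{equation}

\subsection{Limit laws of empirical distributions}

\citet{bobkov} bound the expected empirical $W_2^2$ on the line by means of the functional $J_2$ of Sec 4.3. We use the related inequality of \citet[Proposition 1.4]{jourdain} and reproduce his argument in quantile coordinates. Convergence of the quantile process is studied in $L^2$ by \citet{delbarrio} and in $L^1$ by \citet{beare}. For sliced distances, see the limit theorems of \citet{manole} and \citet{xi}, and the recent preprint \citet{sliced}. Linearizing the quantile process, as we do below, is standard in this literature.

Let $G_n$ be the empirical distribution function of $n$ independent uniform points of $(0,1)$. Let $U_n$ be its quantile function, so that $U_n(t)\le s$ if and only if $t\le G_n(s)$. Put $\delta_n=\sup_t|G_n(t)-t|$; then also $|U_n(t)-t|\le\delta_n$. Sec 4.3 uses three classical facts.
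\begin{itemize}
\item[(F1)] For fixed $t\in(0,1)$, $U_n(t)-t=t-G_n(t)+o_P(n^{-1/2})$ \citep{bahadur}.
\item[(F2)] $\Pr(\sqrt n\,\delta_n>x)\le2e^{-2x^2}$ for all $x>0$ \citep{massart}.
\item[(F3)] If $\xi_k$ are i.i.d.\ centered elements of a separable Hilbert space with $\E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{k\le n}\xi_k$ converges in law to a centered Gaussian element \citep[Chapter 10]{ledoux}.
\end{itemize}

\subsection{Centroidal Voronoi Tessellation}

Let $\Omega\subset\R^d$ be compact with volume $|\Omega|>0$. A tessellation $V=\{V_i\}_{i=1}^m$ is a partition of $\Omega$ into $m$ Borel regions of positive volume. Sets that differ by a null set are identified. The centroids and the energy of $V$ are
\[
\widehat z_i=\frac1{|V_i|}\int_{V_i}z\,dz,\qquad
\K(V)=\sum_{i=1}^m\int_{V_i}\|z-\widehat z_i\|^2dz .
\]
We call $V$ a CVT if the centroids are distinct and each $V_i$ is the set of points of $\Omega$ whose nearest centroid is $\widehat z_i$. Expanding the square gives
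\begin{equation}\label{eq:axis}
\int_{V_i}\|z-a\|^2dz=\int_{V_i}\|z-\widehat z_i\|^2dz+|V_i|\,\|a-\widehat z_i\|^2,\qquad a\in\R^d.
\end{equation}
Thus minimizing the energy jointly over regions and generators amounts to minimizing $\K$ and taking the centroids as generators.

The geometric ideas we need are classical. The centroid and nearest-point conditions go back at least to \citet{lloyd}; see also \citet{du}. The order $m^{-2/d}$ of the least energy is due to \citet{zador}. Adding an unused point, comparing with a grid and comparing with balls are standard devices of quantization theory \citep{graf}. We carry out each of them directly and quote no theorem of that theory.

\section{The TWAE Model}

Let $P$ be the uniform distribution on $\Omega$, and let $\T$ be the optimal transport map from $P$ to the target $Q$. Gai and Zhang take $\Omega$ connected and $\T$ continuously differentiable, and use this through the consequence that $\T$ is $L$-Lipschitz on $\Omega$ for some $L$. (Multiplying a $C^1$ map on a neighborhood of $\Omega$ by a smooth cutoff gives a compactly supported $C^1$ extension to $\R^d$, which is Lipschitz.) We assume only the Lipschitz property.

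Fix $n\ge2$. For an empirical distribution $\mu$ of $n$ points, $\Sigma(\mu)$ denotes the unbiased sample covariance matrix.

\begin{definition}[\citealp{gai}]
Let $\epsilon>0$. An estimator $\widehat W_2$ is $\epsilon$-good for a pair $(\mu,\nu)$ of $n$-point empirical distributions if
\[
\big|\widehat W_2^2(\mu,\nu)-W_2^2(\mu,\nu)\big|\le\epsilon\big(\tr\Sigma(\mu)+\tr\Sigma(\nu)\big).
\]
\end{definition}

Given a tessellation $V$, let $\mu_i=P_{n|V_i}$ be the empirical distribution of $n$ independent uniform points of $V_i$. The measurement error is
\[
e_m=\sum_{i=1}^m\frac{|V_i|}{|\Omega|}\,\Big|\widehat W_2^2(\mu_i,\T_\#\mu_i)-W_2^2(\mu_i,\T_\#\mu_i)\Big|.
\]

\section{Theoretical Analysis}

Sec 4.1 contains the whole proof of the main theorem. Sec 4.2 shows that its rate cannot be improved, and Sec 4.3 treats the sampling error.

\subsection{Measurement Error}

Parts 1 and 2 below are Theorem 7 of \citet{gai}. Part 3 is the sharp form of their Theorem 8.

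\begin{theorem}\label{thm:main}
Let $\Omega$ lie in a closed cube of side $\ell$, and let $\T$ be $L$-Lipschitz on $\Omega$. Let $V$ be a tessellation with $m$ regions, and suppose that $\widehat W_2$ is almost surely $\epsilon$-good for each pair $(\mu_i,\T_\#\mu_i)$.
\begin{enumerate}
\item $\E[e_m]\le C_3\,\K(V)$, where $C_3=\epsilon(1+L^2)/|\Omega|$.
\item If $V$ minimizes this bound among tessellations with $m$ regions, then $V$ is a CVT.
\item For such a minimizer, $\E[e_m]\le C_4\,m^{-2/d}$, where $C_4=\epsilon(1+L^2)\,d\,\ell^2$. In particular, $\E[e_m]\le C_4/\sqrt m$ when $d\le4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The empirical distribution $\mu$ of points $x_1,\dots,x_n$ satisfies
\[
\tr\Sigma(\mu)=\frac1{n(n-1)}\sum_{j<k}\|x_j-x_k\|^2 .
\]
Hence $\tr\Sigma(\T_\#\mu_i)\le L^2\tr\Sigma(\mu_i)$, and so $e_m\le C_3\sum_i|V_i|\tr\Sigma(\mu_i)$. Since $\Sigma$ is unbiased, the last sum has expectation $\K(V)$. This proves part 1.

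Now let $V$ minimize $\K$. Then
\begin{equation}\label{eq:compare}
\K(V)\le\int_\Omega\dist(z,A)^2dz\qquad\text{for every $A\subset\R^d$ with $1\le\#A\le m$.}
\end{equation}
Indeed, group the points of $\Omega$ by their nearest point in $A$, breaking ties in a fixed order. Discard the null groups and subdivide the others until there are $m$ regions. On each region, $\dist(z,A)$ is the distance to a single point. By (\ref{eq:axis}), this tessellation has energy at most the right side of (\ref{eq:compare}).

For part 2, let $A$ be the set of centroids of $V$. If some of them coincide, add points of the support of $P$ until $\#A=m$. On $V_i$ we have $\dist(z,A)\le\|z-\widehat z_i\|$, and (\ref{eq:compare}) forces equality almost everywhere. An added point would make the inequality strict on a small ball around it, which meets $\Omega$ in positive volume. So the centroids are distinct, and $\widehat z_i$ is a nearest centroid for almost every $z\in V_i$. Ties lie on finitely many hyperplanes, so $V$ is a CVT.

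For part 3, put $k=\lfloor m^{1/d}\rfloor\ge m^{1/d}/2$. Cut the cube into $k^d$ equal subcubes and let $A$ be the set of their centers. On $\Omega$ we have $\dist(z,A)^2\le d\ell^2/(2k)^2\le d\ell^2m^{-2/d}$. Now apply (\ref{eq:compare}) and part 1.
\end{proof}

\subsection{Sharpness of the Rate}

To see that the restriction $d\le4$ is necessary, we mix the exact cost with the squared distance between the means $\bar\mu$ and $\bar\nu$. For $0<\epsilon\le1$, put
\begin{equation}\label{eq:example}
\widehat W_2^2(\mu,\nu)=(1-\epsilon)\,W_2^2(\mu,\nu)+\epsilon\,\|\bar\mu-\bar\nu\|^2 .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\Omega$ be the closed unit ball of $\R^d$, and let $Q$ be uniform on $2\Omega$. Then $\T(z)=2z$, the estimator (\ref{eq:example}) is $\epsilon$-good for every pair, and every tessellation $V$ with $m$ regions satisfies
\[
\E[e_m]=\epsilon\,\frac{n-1}{n}\,\frac{\K(V)}{|\Omega|}\ \ge\ \epsilon\,\frac{n-1}{n}\,\frac{d}{d+2}\,m^{-2/d}.
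\]
Moreover, a minimizer of $\K$ exists for every $m$. Consequently, Theorem 8 of \citet{gai} fails for every $d\ge5$.
\end{theorem}

\begin{proof}
Jensen's inequality and the independent coupling give
\[
0\le W_2^2(\mu,\nu)-\|\bar\mu-\bar\nu\|^2\le\tfrac{n-1}{n}\big(\tr\Sigma(\mu)+\tr\Sigma(\nu)\big),
\]
so the estimator is $\epsilon$-good. If $Y$ has the law of $2X$, the triangle inequality in $L^2$ gives $\E\|Y-X\|^2\ge\E\|X\|^2$, with equality for $Y=2X$. Thus $z\mapsto2z$ is optimal for $P$ and for each $\mu_i$. The error on $V_i$ is therefore
\[
\epsilon\Big(\int\|z\|^2d\mu_i-\|\bar\mu_i\|^2\Big)=\epsilon\,\frac{n-1}{n}\tr\Sigma(\mu_i),
\]
and unbiasedness gives the stated equality.

The balls of radius $r$ around the centroids have total $P$-measure at most $mr^d$. Hence
\begin{equation}\label{eq:lower}
\frac{\K(V)}{|\Omega|}\ge\int\min_i\|z-\widehat z_i\|^2dP(z)\ge\int_0^{m^{-1/d}}2r\,(1-mr^d)\,dr=\frac{d}{d+2}\,m^{-2/d}.
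\end{equation}

Finally, the continuous function $(a_1,\dots,a_m)\mapsto\int_\Omega\min_i\|z-a_i\|^2dz$ attains a minimum $\kappa$ on $\Omega^m$. Every tessellation has energy at least $\kappa$, because its centroids lie in the ball. The construction following (\ref{eq:compare}) gives one with energy at most $\kappa$. So minimizers exist, and for $d\ge5$ they satisfy $\sqrt m\,\E[e_m]\to\infty$.
\end{proof}

The failure does not depend on $Q$ being far from $P$. For any $\T$, including the identity, the $\epsilon$-good estimator $\widehat W_2^2(\mu,\nu)=W_2^2(\mu,\nu)+\epsilon(\tr\Sigma(\mu)+\tr\Sigma(\nu))$ has $\E[e_m]\ge\epsilon\K(V)/|\Omega|$, and (\ref{eq:lower}) applies again.

\subsection{Sampling Error}

Gai and Zhang derive their sampling result (their Theorem 5) in one line, by integrating a one-dimensional limit theorem over the sphere. Convergence in law for each direction does not by itself give convergence in law of the integral, so an argument is needed. We supply one here.

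In this subsection, $P$ and $Q$ are distributions on $\R^d$ whose projections have densities. If $P_w$ has density $p_w$ and distribution function $F_w$, set
\[
J_2(P)=\int_{S^{d-1}}\int_{\{0<F_w<1\}}\frac{F_w(x)(1-F_w(x))}{p_w(x)}\,dx\,dw,
\]
with $1/0=\infty$. We first treat a single direction. Let $\|\cdot\|_2$ be the norm of $L^2(0,1)$. For a nondecreasing, locally absolutely continuous function $g$ on $(0,1)$, define
\[
D_ng=g\circ U_n-g,\qquad \Lambda_ng(t)=g'(t)\big(t-G_n(t)\big),\qquad J(g)=\int_0^1t(1-t)g'(t)^2dt .
\]
Since $nG_n(t)$ is binomial, $n\E\|\Lambda_ng\|_2^2=J(g)$.

\begin{lemma}\label{lem:linear}
If $J(g)<\infty$, then $n\E\|D_ng\|_2^2\le4J(g)$. Moreover, $n\E\|D_ng-\Lambda_ng\|_2^2$ is at most $9J(g)$ and tends to $0$.
\end{lemma}

\begin{proof}
First let $g$ be $M$-Lipschitz, and put $h=D_ng$. Let $I_t$ be the open interval between $t$ and $U_n(t)$. If $s\in I_t$, then $t$ lies between $s$ and $G_n(s)$, and $|g(U_n(t))-g(s)|\le|h(s)|$ because $g$ and $U_n$ are nondecreasing. By Fubini's theorem,
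\[
\|h\|_2^2=2\int_0^1\!\!\int_{I_t}|g(U_n(t))-g(s)|\,g'(s)\,ds\,dt\le2\int_0^1|h(s)|\,|\Lambda_ng(s)|\,ds .
\]
As $h$ is bounded, Cauchy--Schwarz gives Jourdain's inequality $\|h\|_2\le2\|\Lambda_ng\|_2$, and hence the first bound.

At a point $t$ where $g$ is differentiable, (F1) shows that $\sqrt n\,(D_ng-\Lambda_ng)(t)\to0$ in probability. This variable is at most $2M\sqrt n\,\delta_n$ in absolute value, so by (F2) its fourth moment is bounded uniformly in $n$ and $t$. Its second moment therefore tends to $0$ boundedly, and integrating over $t$ gives the limit.

For general $g$, put $g_M(t)=\int_{1/2}^t\min(g'(s),M)\,ds$. Then $D_ng_M\to D_ng$ pointwise as $M\to\infty$, so Fatou's lemma gives the bound $4J(g)$. The triangle inequality gives the bound $9J(g)$. Apply the latter to the nondecreasing function $g-g_M$. By linearity and the Lipschitz case,
\[
\limsup_{n\to\infty}n\E\|D_ng-\Lambda_ng\|_2^2\le9J(g-g_M).
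\]
The right side tends to $0$ as $M\to\infty$ by dominated convergence.
\end{proof}

\begin{theorem}\label{thm:sampling}
Suppose that $B=8\big(J_2(P)+J_2(Q)\big)<\infty$. Let $P_n$, $P_n'$ and $Q_n$ be the empirical distributions of independent i.i.d.\ samples of size $n$ from $P$, $P$ and $Q$. Then
\[
\E\big|SW_2^2(P_n,Q_n)-SW_2^2(P,Q)\big|\le2\,SW_2(P,Q)\sqrt{\frac Bn}+\frac Bn,\qquad
\E\,SW_2^2(P_n,P_n')\le\frac{16J_2(P)}n .
\]
Moreover, there are a number $\sigma^2\ge0$ and a finite random variable $\gamma$ such that, in law,
\[
\sqrt n\,\big(SW_2^2(P_n,Q_n)-SW_2^2(P,Q)\big)\to N(0,\sigma^2),\qquad n\,SW_2^2(P_n,P_n')\to\gamma .
\]
\end{theorem}

\begin{proof}
For almost every $w$, the inner integral of $J_2(P)$ is finite, so $p_w>0$ almost everywhere on the interval $\{0<F_w<1\}$. Put $g_w=F_w^{-1}$. The substitution $t=F_w(x)$ gives
\[
\int_a^b\frac{dt}{p_w(g_w(t))}=g_w(b)-g_w(a),\qquad 0<a<b<1 .
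\]
Thus $g_w$ is locally absolutely continuous with $g_w'=1/(p_w\circ g_w)$, and the same substitution gives $\int J(g_w)\,dw=J_2(P)$.

Let $X_1,\dots,X_n$ be the sample defining $P_n$. For fixed $w$, the variables $F_w(w^TX_k)$ are independent and uniform, and $q^{P_n}(w,\cdot)=g_w\circ U_n$ almost surely, where $U_n$ is their quantile function. The functions
\[
\xi_k(w,t)=g_w'(t)\big(t-\mathbf 1\{F_w(w^TX_k)\le t\}\big)
\]
are i.i.d.\ centered elements of $H$ with $\E\|\xi_k\|_H^2=J_2(P)$. Integrating Lemma \ref{lem:linear} over $w$, with $9J(g_w)$ as the dominating function, yields
\begin{equation}\label{eq:linear}
n\E\big\|q^{P_n}-q^P\big\|_H^2\le4J_2(P),\qquad
n\E\Big\|q^{P_n}-q^P-\frac1n\sum_{k=1}^n\xi_k\Big\|_H^2\to0 .
\end{equation}
In particular $q^P\in H$, since $q^{P_n}$ is bounded. The same statements hold for $Q$.

Put $R_n=(q^{P_n}-q^P)-(q^{Q_n}-q^Q)$. By (\ref{eq:linear}), $\E\|R_n\|_H^2\le B/n$. By (\ref{eq:linear}), (F3) and independence, $\sqrt n\,R_n$ converges in law to a centered Gaussian element $\Gamma$ of $H$. Equation (\ref{eq:sw}) gives
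\[
SW_2^2(P_n,Q_n)-SW_2^2(P,Q)=2\langle q^P-q^Q,R_n\rangle_H+\|R_n\|_H^2 .
\]
The first bound follows by Cauchy--Schwarz, and the first limit is the centered normal variable $2\langle q^P-q^Q,\Gamma\rangle_H$. Taking $Q=P$ and $Q_n=P_n'$ gives the second bound and the second limit, with $\gamma=\|\Gamma\|_H^2$.
\end{proof}

\section{Discussion and Conclusion}

The analysis of the measurement error of TWAE reduces to the pairwise formula for the sample variance and the comparison (\ref{eq:compare}). The proof uses neither the connectedness of $\Omega$ nor the optimality of $\T$, and its constants are explicit and valid for every $m$.

The two errors respond differently to the dimension. The sampling error of the SW distance is $\mathcal{O}(n^{-1/2})$ for every $d$, whereas the worst measurement error of an $\epsilon$-good estimator on an optimal tessellation has order $m^{-2/d}$. On the unit ball, (\ref{eq:lower}) is an equality for $m=1$. Any tessellation therefore retains at least the fraction $m^{-2/d}$ of the untessellated bound. For $d=64$ and $m=400$, values used by Gai and Zhang on CelebA, this fraction exceeds $0.82$.

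This does not contradict their experiments. Theorem \ref{thm:sharp} concerns the class of all $\epsilon$-good estimators, and a particular estimator may do better. A proof that it does must use more about that estimator than $\epsilon$-goodness.

\end{document}
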